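# Resilience to Order-Preserving Delay Attacks on Real-Time Pricing: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time pricing (RTP) closes a feedback loop through smart meters that an adversary can feed with old prices. Tan et al. proved that a linear pricing rule withstands every constant delay if at most half of the consumers are compromised. Against a larger attack, their remedy is to slow the rule down. This paper asks how much of that sacrifice is necessary when any causal rule may be used. We take their market without price limits and assume that the operator knows the aggregate price response and a bound on the per-period change of the baseline demand. Delays may vary across meters and over time, provided that they are bounded and preserve the order of the prices.

We construct a rule that is stable under all such attacks, even on all consumers, without knowing the delay bound $\tau$. Its worst-case scheduling error in the absence of attacks is at most $2+\varepsilon$ times the least possible. In the linearized market, once the compromised consumers carry more than half of the price response, no rule improves on the factor 2 as $\tau\to\infty$, and every linear time-invariant rule loses a factor $\Omega(\tau)$. If a superimposed scaling attack multiplies the total response of that market by $\Gamma$, the best factor is bounded in $\tau$ for $\Gamma<2$, is $\Theta(\sqrt\tau)$ for $\Gamma=2$, and is $\Theta(\tau)$ for $\Gamma>2$.

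## 1. Introduction

Under real-time pricing, an independent system operator (ISO) announces a price, observes the mismatch between scheduled supply and demand, and revises the price. Part of the demand, the *baseline*, drifts regardless of price, so the ISO must react quickly. Quick reaction is dangerous when meters apply old prices, because the ISO keeps correcting a mismatch that it has already corrected.

Tan, Badrinath Krishna, Yau, and Kalbarczyk [1] analyze this conflict for a rule that adjusts the price in proportion to the mismatch. A delay attack on at most half of the consumers cannot destabilize their rule. For larger attacks, the range of safe gains shrinks as the delay grows. They conclude that resilience is bought with convergence speed, and they offer their analysis as a baseline for more sophisticated rules. This raises two questions. How much better can another rule be? What loss can no rule avoid?

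We answer these questions for *order-preserving* attacks, in which a meter never returns to a price older than the one it is applying. This class contains the constant delay of [1]. It also describes a lagging clock that does not run backward, and an adversary who stalls an authenticated in-order channel. We measure a rule by its *tracking ratio*: its worst-case error without attack, divided by the bound on the per-period change of the baseline. The least possible ratio is 1. The *cost of resilience* is the infimum of the ratios of the rules that remain stable under attack.

Assume that prices are not capped and that the ISO knows the aggregate price response and the drift bound. Our results are the following.

- **A construction.** For each $\varepsilon>0$, one deadband rule with ratio at most $2+\varepsilon$ withstands every bounded order-preserving delay attack on any set of consumers. This holds for nonlinear and heterogeneous demand.
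- **A matching lower bound.** In the linearized market, let the compromised consumers carry more than half of the price response. For long enough delays, every rule with a fixed ratio below 2 can be kept oscillating forever by an attack that the ISO cannot detect. Linear time-invariant (LTI) rules need ratio $\Omega(\tau)$ even against one constant delay $\tau$.
- **A second threshold.** In the linearized market, let a superimposed scaling attack multiply the total price response by $\Gamma$. The cost is bounded in $\tau$ exactly when $\Gamma<2$. It has order $\sqrt\tau$ at $\Gamma=2$ and order $\tau$ beyond.

Thus, under pure delay, crossing the one-half threshold of [1] costs only a factor of two. The cost becomes unbounded when the adversary can also double the market's response to price.

Section 2 covers earlier work, and Section 3 sets out the models. Section 4 states the problem, examines linear rules, and presents the deadband rule. Section 5 proves the lower bound for arbitrary rules and derives the cost of resilience. Section 6 relaxes what the ISO must know, and Section 7 closes with limitations.

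## 2. Related Work

Roozbehani et al. [4] identify the feedback loop of RTP as a source of volatility. The closest work to ours is [1] and its journal version [2], from which we take the market and the scaling and delay attacks. Giraldo et al. [3] study additive attacks on the same market and propose a low-pass filter, an observer-based controller, and a detector. These studies evaluate particular designs. In contrast, we bound what any design can achieve. Stoll et al. [5] show that control messages protected by TLS in the German metering infrastructure can be delayed, in some configurations by up to about 48 hours. TLS delivers messages in order, which motivates our attack model.

Outside the smart grid, Cheung et al. [6] bound how closely price adjustment follows a drifting equilibrium, and Cheung and Cole [7] use amortized analysis for updates based on stale data. Our Proposition 1 is a routine contraction argument in the style of Chazan and Miranker [8]. Proposition 2 applies the classical principle that a nonminimum-phase zero limits bandwidth [9].

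Several ingredients of our main results are also known. Deadbands are standard in event-based schemes [10], and waiting out a delay is the act-and-wait idea [11]. Perturbing the control input to expose an attack is the idea behind watermarking [12]. Our attack is a relative of the zero-dynamics attacks in [13], restricted to authentic prices delivered in order. To our knowledge, the backlog argument of Section 4.3, the optimal factor 2, and the threshold at $\Gamma=2$ are new.

## 3. Preliminaries

This section describes the market (Section 3.1) and the attacks (Section 3.2). Table 1 lists the main symbols. For any sequence, we write $\Delta x_k=x_k-x_{k-1}$.

**Table 1: Summary of Notation**

| Symbol | Definition |
|---|---|
| $x_k$ | price in period $k$, measured in net supply |
| $b_k$ | baseline demand |
| $e_k$ | generation scheduling error |
| $u_k=x_k-e_k$ | apparent baseline |
| $\rho,\ \gamma,\ \tau$ | compromised fraction, scaling factor, delay bound |
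| $a,\ c$ | uncompromised and compromised price response |
| $\Gamma$ | bound on the total price response under attack |
| $K^*$ | cost of resilience |

### 3.1 Market Model

At price $\lambda$, the scheduled supply $s(\lambda)$ is increasing and the price-responsive demand $w(\lambda)$ is decreasing. We assume that $s-w$ is known to the ISO and is a bijection onto $\mathbb R$. This holds in the linearized market of [1]. It also holds, on $\lambda>0$, for the linear supply and constant-elasticity demand used there. As in the propositions of [1], price limits are ignored.

The market starts at rest at a clearing price $\lambda_o$. We measure a price $\lambda$ by the net supply it calls forth,
$$x=s(\lambda)-w(\lambda)-s(\lambda_o)+w(\lambda_o),$$
and we measure the baseline from its initial level. Without attack,
$$e_k=x_k-b_k, \tag{1}$$
and $x_k=b_k=e_k=0$ for $k\le0$.

A *pricing rule* is any sequence of maps $(e_1,\dots,e_{k-1})\mapsto x_k$. In the linearized market, the rule of [1] is
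$$x_k=x_{k-1}-2\eta e_{k-1},\qquad \eta\in(0,1). \tag{2}$$
The ISO can compute the *apparent baseline* $u_k=x_k-e_k$, which equals $b_k$ when there is no attack.

### 3.2 Attack Models

An *order-preserving attack* with delay bound $\tau$ divides the market into finitely many groups. In period $k$, group $i$ responds to the price of period $\sigma_i(k)$, where $\sigma_i$ is nondecreasing and $k-\tau\le\sigma_i(k)\le k$. The suppliers and the uncompromised consumers form a group with $\sigma_i(k)=k$. The error is
$$e_k=\sum\nolimits_i f_i(x_{\sigma_i(k)})-b_k, \tag{3}$$
where $f_i$, the net supply of group $i$, is nondecreasing and $f_i(0)=0$. Any scaling of the group's prices is included in $f_i$.

Let $F=\sum_if_i$. The attack has *gain at most* $\Gamma$ if all difference quotients of $F$ lie in $[\Gamma_0,\Gamma]$ for some $\Gamma_0>0$. The clearing price for a baseline $b$ is $F^{-1}(b)$. Under a *pure delay attack*, prices are not scaled. Then $F(x)=x$ and $\Gamma=1$, however nonlinear or heterogeneous the consumers are.

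The lower bounds use the linearized market. Following [1], let $h=|\dot w(\lambda_o)/\dot s(\lambda_o)|$, let a fraction $\rho\in(0,1]$ of the consumers have their prices scaled by $\gamma$, and let $\mu=\dot w(\gamma\lambda_o)/\dot w(\lambda_o)$. Put
$$r=\frac{\rho h}{1+h},\qquad a=1-r,\qquad c=r\gamma\mu,\qquad \Gamma=a+c.$$
Here $r\in(0,1)$ is the share of the price response that is compromised. Eq. (3) becomes
$$e_k=ax_k+\sum\nolimits_i c_ix_{\sigma_i(k)}-b_k,\qquad c_i\ge0,\quad \sum\nolimits_ic_i=c. \tag{4}$$
As in [1], the constant that scaling adds to demand is absorbed into the baseline level.

For $\tau\ge1$, let $\mathcal A(\rho,\gamma,\tau)$ be the set of all attacks (4) with delay bound $\tau$. The adversary may choose the group sizes $c_i$. The choice $\sigma_i(k)=k-\tau$ gives the delay attack of [1] when $\gamma=1$, and the superimposed attack of [1, Section 6.2] in general.

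## 4. The Resilient RTP Problem and Solutions

This section defines the cost of resilience, shows what linear rules can achieve, and constructs a better rule.

### 4.1 The Problem and Its Metrics

We choose the unit of power so that the baseline normally changes by at most 1 per period. A sequence whose increments are at most 1 in absolute value is called *slow*.

**Definition 1.** The *tracking ratio* of a rule is the supremum of $|e_k|$ in (1), over all periods and all slow baselines.

Suppose that a rule has ratio at most $K$. Then, with or without an attack,
$$u \text{ is slow through period } k-1\quad\Longrightarrow\quad |x_k-u_{k-1}|\le K-1. \tag{5}$$
Indeed, the attack-free market with baseline $u_1,\dots,u_{k-1}$ produces the same observations, and hence the same $x_k$. Its next baseline value can be $u_{k-1}+1$ or $u_{k-1}-1$. In particular, $K\ge1$.

For $\eta\le1/2$, rule (2) gives $e_k=(1-2\eta)e_{k-1}-\Delta b_k$ and has ratio $1/(2\eta)$. Thus, the ratio quantifies the loss of speed discussed in [1].

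**Definition 2.** A rule is *resilient* to a set of attacks if the following hold under each of them, and also without attack.

- (R1) Every bounded baseline yields bounded prices.
- (R2) If the baseline is eventually constant, the price converges to the clearing price.

Condition (R1) is the bounded-input bounded-output stability used in [1]. Neither condition requires a slow baseline.

**Definition 3.** The *cost of resilience* $K^*(\rho,\gamma,\tau)$ is the infimum of the tracking ratios of the rules resilient to $\mathcal A(\rho,\gamma,\tau)$.

The cost is nondecreasing in $\tau$.

### 4.2 Linear Rules

The next two propositions are proved in the appendix. The first says that resilience is free while the compromised response does not predominate.

**Proposition 1.** *If $c\le a$, rule (2) with $\eta=1/2$ is resilient to $\mathcal A(\rho,\gamma,\tau)$ for every $\tau$.*

The second says that beyond this point no linear filter or observer removes the slowdown observed in [1]. An LTI rule has the form $x_k=-\sum_{j\ge1}C_je_{k-j}$.

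**Proposition 2.** *If $c>a$, there is $\nu>0$, depending only on $a$ and $c$, with the following property. Every LTI rule that satisfies (R1) in (4) with $\sigma_i(k)=k-\tau$ has tracking ratio at least $\nu\tau$.*

### 4.3 Deadband Price Stabilization

Algorithm 1 tolerates errors of size up to $L$. When the error leaves this band, the rule makes one large correction, which overshoots by $\theta$. After a long quiet interval, it makes a cautious adjustment called a refresh. If the apparent baseline is ever not slow, it raises an alarm and uses only refreshes from then on.

> **Algorithm 1: Deadband pricing**
>
> *Parameters:* $L>0$; $\theta\in[-L,\min\{1,L\}]$; $G\ge1$; positive integers $H_1,H_2,\dots$
>
> Initially $n=1$, $t=0$, and the alarm is off. In each period $k\ge1$:
>
> 1. If $|\Delta u_{k-1}|>1$, turn the alarm on permanently.
> 2. (*Correction*) If the alarm is off and $|e_{k-1}|>L$, set $x_k=x_{k-1}-e_{k-1}-\theta\,\mathrm{sgn}(e_{k-1})$ and $t=k$.
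> 3. (*Refresh*) Otherwise, if $k-t\ge H_n$, set $x_k=x_{k-1}-e_{k-1}/G$ and $t=k$, and increase $n$ by one.
> 4. Otherwise, set $x_k=x_{k-1}$.

We require $H_n>\tau$ for all large $n$. The choice $H_n=2^n$ works for every $\tau$, and $H_n=\tau+1$ may be used when $\tau$ is known.

The idea is that an order-preserving adversary can move the demand only by releasing price changes that she has withheld, and she can release each change only once. A correction of size $J$ gives her at most $\Gamma J$ to release. To avoid the alarm, she must let the error move by at least $J-1$. To provoke another correction in the same direction, she must move it back. She therefore runs out if $2(J-1)>\Gamma J$.

To make this precise, define the *backlog* and the potential
$$B_k=\sum_i\ \sum_{j=\sigma_i(k)+1}^{k}|f_i(x_j)-f_i(x_{j-1})|,\qquad \Phi_k=B_k+|e_k|.$$
Both are nonnegative. Call $k$ a *trigger* if $x_{k+1}$ is set by a correction.

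**Proposition 3.** *Under any attack (3) of gain at most $\Gamma$,*
$$\Delta B_k\le\Gamma|\Delta x_k|-|\Delta e_k+\Delta b_k|. \tag{6}$$
*Let $k<l$ be consecutive triggers of Algorithm 1 with no refresh between them, and let the baseline be constant on $[k,l]$. Then*
$$\Phi_l-\Phi_k\le-(2-\Gamma)(|e_k|+\theta)+\begin{cases}2&\text{if } e_ke_l>0,\\ 2\theta&\text{if } e_ke_l<0.\end{cases} \tag{7}$$

*Proof.* Since each $\sigma_i$ is nondecreasing,
$$\Delta B_k=\sum_i|f_i(x_k)-f_i(x_{k-1})|-\sum_i\ \sum_{j=\sigma_i(k-1)+1}^{\sigma_i(k)}|f_i(x_j)-f_i(x_{j-1})|.$$
All $f_i$ are nondecreasing, so the first sum equals $|F(x_k)-F(x_{k-1})|\le\Gamma|\Delta x_k|$. By (3) and the triangle inequality, the second is at least $|\Delta e_k+\Delta b_k|$. This proves (6).

For (7), assume by symmetry that $e_k>0$. The only price change in periods $k+1,\dots,l$ has size $e_k+\theta$. Summing (6) gives
$$B_l-B_k\le\Gamma(e_k+\theta)-V,\qquad V=\sum_{j=k+1}^l|\Delta e_j|.$$
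If $e_l<0$, then $V\ge e_k+|e_l|$. Suppose that $e_l>0$. As $l$ is a trigger, $u$ is slow through period $l$, so
$$e_{k+1}=-\theta-\Delta u_{k+1}\le1-\theta. \tag{8}$$
Hence $V\ge(e_k-e_{k+1})+(e_l-e_{k+1})\ge e_k+e_l-2(1-\theta)$. Adding $|e_l|-e_k$ to the bound on $B_l-B_k$ gives (7) in both cases. ∎

**Proposition 4.** *Algorithm 1 has tracking ratio at most $L+1$. Let $G=\max\{1,\Gamma\}$ and $H_n>\tau\ge1$ for all large $n$. The rule is resilient to all attacks (3) with gain at most $\Gamma$ and delay bound $\tau$ if either*

- *(a) $(2-\Gamma)(L+\theta)>2$, or*
- *(b) $\Gamma=2$, $L>2\sqrt\tau$, and $\theta=-L/2$.*

*Proof.* **Tracking.** In steps 2, 3, and 4, the quantity $x_k-u_{k-1}=\Delta x_k+e_{k-1}$ equals $\pm\theta$, $(1-1/G)e_{k-1}$, and $e_{k-1}$, respectively. Its absolute value is at most $L$ while the alarm is off. Hence, if $u$ is slow through period $k$,
$$|e_k|\le L+1,\qquad|\Delta x_k|\le2L+1. \tag{9}$$
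Without attack $u=b$, which gives the tracking ratio.

**Late refreshes.** Call a refresh *late* if it belongs to the tail in which $H_n>\tau$. If one occurs in period $k$, the price was constant on $[k-1-\tau,k-1]$. Thus $e_{k-1}=F(x_{k-1})-b_{k-1}$, and
$$F(x_k)=(1-q)F(x_{k-1})+q\,b_{k-1}\quad\text{for some } q\in[\Gamma_0/G,1]. \tag{10}$$
Without attack, this holds with $F(x)=x$ and $\Gamma_0=1$.

**Condition (R1).** If the alarm is raised, all later updates are refreshes, and (10) keeps $F(x_k)$ bounded. Otherwise (9) always holds, and
$$|F(x_k)-e_k-b_k|\le B_k\le G\tau(2L+1).$$
In both cases $F(x_k)$ is bounded, and so is $x_k$.

**Infinitely many refreshes.** Let the baseline be eventually equal to $b$, and suppose that there are only finitely many refreshes. Then $n$ is eventually constant, so there are infinitely many corrections and the alarm is never raised. Consider only the periods after the last refresh and the last change of the baseline.

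Without attack, a correction leaves $|e|=|\theta|\le L$, so no further correction follows. This is a contradiction.

Under attack in case (a), we have $\Gamma<2$ and $\theta\le1$. By (7), $\Phi$ falls by at least $(2-\Gamma)(L+\theta)-2>0$ from each trigger to the next. This contradicts $\Phi\ge0$.

In case (b), let $k_1<\dots<k_m$, with $m\ge2$, be consecutive triggers whose errors have the same sign, say positive. By (8), the error just after each of these corrections is at most $L/2+1$. It then rises by at most 1 per period while the price is held. Therefore
$$k_{j+1}-k_j>L/2>1.$$
In particular, $k_m-1$ is not a trigger, so $e_{k_m-1}\le L<e_{k_m}$.

The price is nonincreasing on $[k_1,k_m]$. If $k_m>k_1+\tau$, all prices in use in periods $k_m-1$ and $k_m$ come from this interval, and order preservation gives $e_{k_m}\le e_{k_m-1}$. As this is false, $k_m-k_1\le\tau$, and so $m-1\le2\tau/L$.

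Every maximal run of triggers of one sign is therefore finite. By (7), from the start of one run to the start of the next, $\Phi$ changes by at most $4\tau/L-L<0$. This again contradicts $\Phi\ge0$.

**Condition (R2).** Take a late refresh in a period $k$ such that the baseline equals $b$ from period $k-1$ on. Until the next update, each group applies $x_{k-1}$ or $x_k$. The error therefore lies between $e_{k-1}$ and $F(x_k)-b=(1-q)e_{k-1}$. Either the alarm is on or $|e_{k-1}|\le L$, so the next update is also a refresh. By induction, all later updates are late refreshes. By (10), each multiplies $|F(x)-b|$ by at most $1-\Gamma_0/G$. ∎

**Remark 1.** For pure delay attacks, take $L=1+\varepsilon$, $\theta=G=1$, and $H_n=2^n$. This one rule has ratio at most $2+\varepsilon$ and is resilient for every $\rho$ and every $\tau$, with no linearization. The proof uses (3) and order preservation only from some period on. An attack may therefore begin at any time, for example by setting the meters' clocks back once.

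**Remark 2.** If $\tau$ is known, take $H_n=\tau+1$ in Remark 1. For slow baselines, the error is then $O(\tau)$ even during a pure delay attack. Up to the alarm, (9) and the bound on $B_k$ give $|x_k-b_k|=O(\tau)$. After it, a refresh sets $x_k=b_{k-1}$ every $\tau+1$ periods. Finally, $e_k+b_k$ lies between the least and the greatest of $x_{k-\tau},\dots,x_k$.

## 5. Integrity Attacks on Arbitrary Pricing Rules

This section constructs an attack against every rule that tracks too well, and then combines the bounds.

### 5.1 A Stealthy Delay Attack

The adversary holds consumers at the last price trough and moves them, one small group per period, to the last price peak. She then moves them to the next trough, and so on. The ISO sees a plausible drift of the baseline, which (5) obliges it to follow. In doing so, it supplies the next extreme price.

**Proposition 5.** *In model (4), let $a'\in[a,1]$ satisfy $c':=\Gamma-a'>a'$. Let $K\ge1$ and $N=\lfloor\tau/3\rfloor$, and suppose that*
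$$\beta:=1-2(1-a')(K-1)>0,\qquad \frac{K}{c'-a'}\le P\le\frac{a'\beta N}{2c'}-2K. \tag{11}$$
*Then there is a slow baseline, zero from period $2N$ on, with the following property. For every rule of tracking ratio at most $K$, some order-preserving attack with delay bound $\tau$ keeps $u$ slow and makes each of $x_k\ge P$ and $x_k\le-P$ occur infinitely often. In particular, $K^*\ge K$.*

*Proof.* **The attack.** Compromised consumers of total weight $a'-a$ receive the current price. The others form $N$ groups of weight $c'/N$. Let block $m\ge0$ consist of periods $mN+1,\dots,(m+1)N$. The baseline rises linearly from $0$ to $c'P$ in block 0, returns linearly to $0$ in block 1, and stays there. It is slow because $c'P/N\le1$ by (11).

In block 0, all $N$ groups apply the price of period $t_0=0$. In block $m\ge1$, group $i$ advances from the price of period $t_{m-1}$ to that of period $t_m$ in period $mN+i$. Here $t_{m+1}$ is the first period of block $m$ in which $(-1)^mx_k\ge P$. We show below that it exists. The $t_m$ increase, and every price applied is less than $3N$ periods old, so the attack is admissible.

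Write $e_k=a'x_k+v_k$. Put $p_{-1}=0$, $p_0=-P$, and $p_m=x_{t_m}$ for $m\ge1$. During block $m$, the term $v_k$ moves from $c'p_{m-1}$ to $c'p_m$ in $N$ equal steps. We prove by induction on $m\ge0$ that
$$P\le(-1)^{m+1}p_m\le P+2K. \tag{12}$$
This holds for $m=0$. If it holds up to $m$, then (11) gives
$$|\Delta v_k|\le 2c'(P+2K)/N\le a'\beta$$
through the end of block $m$.

**The attack stays hidden.** Let $L=K-1$. We claim that, through the end of block $m$, the sequence $u$ is slow and $|e_k|\le L+\beta$. Assume this through period $k-1$. By (5), $d_k=x_k-u_{k-1}$ satisfies $|d_k|\le L$. Since $\Delta x_k=d_k-e_{k-1}$,
$$e_k=(1-a')e_{k-1}+a'd_k+\Delta v_k,$$
$$\Delta u_k=d_k-e_k=(1-a')(d_k-e_{k-1})-\Delta v_k.$$
Consequently,
$$|e_k|\le(1-a')(L+\beta)+a'L+a'\beta=L+\beta,$$
$$|\Delta u_k|\le(1-a')(2L+\beta)+a'\beta=1.$$
This proves the claim. As $\beta\le1$, it also gives $|e_k|\le K$ and $|\Delta x_k|\le2K$.

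**The attack renews itself.** In the last period $k$ of block $m$, we have $a'x_k=e_k-c'p_m$. By (11) and (12),
$$(-1)^mx_k\ge(c'P-K)/a'\ge P.$$
Thus $t_{m+1}$ exists. Also $(-1)^mx_{mN}\le0$, by the same inequality for the previous block, or by $x_0=0$ if $m=0$. Hence $(-1)^mx_k<P$ in the period just before $t_{m+1}$. As the price moves by at most $2K$ per period, (12) holds for $m+1$.

The price therefore never converges, although the baseline is eventually zero. The rule violates (R2). ∎

**Remark 3.** Since $u$ is slow, the whole history of prices and errors is also that of an attack-free market with a slow baseline. No detector using these data can flag the attack without false alarms. The adversary uses only past prices, and the baseline does not depend on the rule. The proposition therefore also covers randomized rules whose tracking guarantee holds for every outcome of their random choices.

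### 5.2 The Cost of Resilience

**Proposition 6.** *Fix $\rho$, $\gamma$, and the linearized market. The cost $K^*=K^*(\rho,\gamma,\tau)$ satisfies the following.*

1. *If $c\le a$, then $K^*=1$ for all $\tau$.*
2. *If $c>a$ and $\Gamma\le1$, then $\displaystyle\lim_{\tau\to\infty}K^*=1+\frac1{2-\Gamma}$. For a pure delay attack with $r>1/2$,*
$$2-O(\tau^{-1/2})\le K^*\le2.$$
3. *If $c>a$ and $1<\Gamma<2$, then $\displaystyle1+\frac1{2-\Gamma}\le\lim_{\tau\to\infty}K^*\le\frac2{2-\Gamma}$.*
4. *If $\Gamma=2$, then $\sqrt\tau/5\le K^*\le2\sqrt\tau+1$ for all large $\tau$.*
5. *If $\Gamma>2$, then $\displaystyle\frac{(\Gamma-2)\lfloor\tau/3\rfloor}{2(\Gamma-1)(2\Gamma-3)}\le K^*\le\Gamma(\tau+1)$ for all $\tau$.*

*Proof.* Item 1 follows from Proposition 1 and (5).

**Upper bounds.** If $\Gamma<1$, apply Proposition 4(a) with $\theta=L$ slightly above $1/(2-\Gamma)$. If $1\le\Gamma<2$, apply it with $\theta=1$ and $L$ slightly above $\Gamma/(2-\Gamma)$. If $\Gamma=2$, apply Proposition 4(b).

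If $\Gamma>2$, make no corrections and refresh every $\tau+1$ periods with $G=\Gamma$. This rule is resilient by (10). Without attack, each refresh multiplies the error by $1-1/\Gamma$, and a slow baseline adds at most $\tau+1$ before the next one. By induction, $|e_k|\le\Gamma(\tau+1)$.

**Lower bounds.** We verify (11) in each case.

Let $c>a$ and $\Gamma<2$, so that $a<\Gamma/2<1$. Fix $K$ with $1\le K<1+1/(2-\Gamma)$. As $a'$ increases to $\Gamma/2$, the value $\beta$ tends to $1-(2-\Gamma)(K-1)>0$. Fix $a'\in[a,\Gamma/2)$ with $\beta>0$. The interval for $P$ in (11) is then nonempty for large $\tau$.

For the rate under pure delay, let $\alpha=\sqrt{6/N}$, with $\tau$ so large that $\alpha\le\min\{1/4,\,r-1/2\}$. Take $a'=1/2-\alpha$, $K=2-4\alpha$, and $P=1/\alpha$. Then $\beta\ge2\alpha$ and $a'/c'\ge1/3$. The lower limit for $P$ in (11) is at most $1/\alpha$, and the upper limit is at least $2/\alpha-4\ge1/\alpha$.

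For $\Gamma=2$, take $K=\sqrt\tau/5$, $a'=1-1/(4K)$, and $P=2K^2=K/(c'-a')$. For large $\tau$, we have $a'\ge a$ and $\beta\ge1/2$. Moreover,
$$P+2K=\Big(\frac2{25}+o(1)\Big)\tau,\qquad\frac{a'\beta N}{2c'}\ge\Big(\frac1{12}-o(1)\Big)\tau,$$
and $2/25<1/12$.

For $\Gamma>2$, let $K$ be the stated lower bound, which we may assume is at least 1. Take $a'=1$, so that $\beta=1$. Both limits for $P$ in (11) then equal $K/(\Gamma-2)$. ∎

**Remark 4.** Under pure delay with $r>1/2$, the best LTI rule is worse than Algorithm 1 by a factor $\Omega(\tau)$. A rule that insists on a fixed ratio $K<2$ fails badly, since (11) allows an amplitude $P$ proportional to $\tau$. In item 3, the two bounds differ by the factor $2/(3-\Gamma)<2$.

**Remark 5.** The gain $\Gamma$ is the reciprocal of the scaling margin $\bar\eta$ in [1, Proposition 2]. Hence, the cost is bounded in $\tau$ exactly when $\bar\eta>1/2$. For demand of constant elasticity $-0.8$, we have $\gamma\mu=\gamma^{-0.8}$, so any $\rho>0$ reaches $\Gamma\ge2$ if $\gamma$ is small enough. With the value $\gamma=0.1$ simulated in [1], resilience is free up to $r\approx0.137$. Its cost becomes unbounded in $\tau$ at $r\approx0.188$.

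## 6. Discussions

Algorithm 1 uses the drift bound and the aggregate price response. This section examines, in the linearized market, how far each can be dispensed with.

### 6.1 Unknown Drift Bound

The alarm can be replaced by a deadband that widens. Let $M_k=\max_{j\le k}|\Delta u_j|$. Delete step 1 of Algorithm 1, and use $L=\ell M_{k-1}$ and $\theta=M_{k-1}$ in period $k$. Keep $G=\max\{1,\Gamma\}$ and $H_n=2^n$.

**Proposition 7.** *Let $\Gamma<2$, $\ell\ge2$, and $\ell>\Gamma/(2-\Gamma)$. The modified rule is resilient to $\mathcal A(\rho,\gamma,\tau)$ for every $\tau$. Without attack, every baseline gives $|e_k|\le(\ell+1)\max_{j\le k}|\Delta b_j|$.*

*Proof.* The argument for (9) gives $|e_k|\le(\ell+1)M_k$ and $|\Delta x_k|\le(2\ell+1)M_k$. This proves the error bound and shows that $M_k>0$ at every trigger. Below, the attack-free market is the case $a=\Gamma=1$, for which the hypothesis on $\ell$ also holds.

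The potential $\Psi_k=B_k+|e_k|-2M_k$ is nonnegative at triggers because $\ell\ge2$. Let $k<l$ be consecutive triggers with no refresh between them, say with $e_k>0$. Suppose that the baseline stays in an interval of length $\omega$ on $[k,l]$. In place of (8), we have $e_{k+1}\le M_l-M_k$. For either sign of $e_l$, the total variation of $e+b$ on $[k,l]$ is therefore at least
$$e_k+|e_l|-2(M_l-M_k)-2\omega.$$
Summing (6) gives
$$\Psi_l-\Psi_k\le\Gamma(e_k+M_k)-2e_k+2\omega\le-\big((2-\Gamma)\ell-\Gamma\big)M_k+2\omega.$$
Hence there are infinitely many refreshes if the baseline is eventually constant, and also if it is bounded and $M_k\to\infty$.

Condition (R2) now follows as in Proposition 4, since the deadband never shrinks. If $M_k$ is bounded, (R1) follows from the bound on $B_k$ as before.

Suppose that the baseline stays in an interval of length $\omega$ and that $M_k\to\infty$. After a late refresh in period $k$, the uncompromised share $a$ responds at once. Until the next update,
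$$|e_j|\le(1-a/G)\,\ell M_{k-1}+\omega,$$
which is at most $\ell M_{k-1}$ for large $k$. All later updates are then refreshes, and (10) bounds the price. ∎

For pure delay attacks, $\ell=2$ gives a factor of 3 with no knowledge of $\rho$, $\tau$, or the drift bound.

### 6.2 Inaccuracy in the Price Response

The stability results of [1] tolerate errors in the estimated demand slope. For the cost of resilience, there is a sharp limit. Suppose that the ISO knows the slope of $s-w$ only within a factor $\kappa>1$. That is, all price terms in (1) and (4) are multiplied by an unknown constant $g\in[1,\kappa]$. We require the tracking bound and resilience for every such $g$.

**Proposition 8.** *Consider pure delay attacks with $r>1/2$. If $\kappa<2$, one rule with tracking ratio at most $(\kappa+1)/(2-\kappa)$ is resilient for every $\tau$. If $\kappa\ge2$ and $\tau$ is large, every resilient rule has ratio at least $\sqrt\tau/5$.*

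*Proof.* For $\kappa<2$, put $K=(\kappa+1)/(2-\kappa)$. Run Algorithm 1 with $L=K-1$, $\theta=1$, $G=\kappa$, and $H_n=2^n$. Change step 1 to raise the alarm when no $g\in[1,\kappa]$ satisfies $|\Delta e_{k-1}-g\Delta x_{k-1}|\le1$. This never happens for a slow baseline without attack.

As long as the test is passed, steps 3 and 4 lead to an error of size at most $L+1=K$. A correction from an error $e\in(L,K]$ leads to an error in
$$[-(\kappa-1)e-\kappa-1,\ 0]\subseteq[-K,0],$$
and negative errors are symmetric. Thus the errors stay within $K$, the price steps are bounded, and the inequality in (8) holds. These are the only consequences of the test used in Propositions 3 and 4(a). With or without attack, the market has the form (3) with gain at most $\kappa$, and $(2-\kappa)(L+\theta)=\kappa+1>2$. Resilience follows.

For $\kappa\ge2$, the tracking bound for $g=1$ gives (5). The attacked market with $g=2$ is model (4) with $a=2(1-r)<1$ and $c=2r$, so $\Gamma=2$. The proof of the lower bound in Proposition 6(4) applies unchanged. ∎

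## 7. Conclusion

This paper determines how far the trade-off between speed and resilience in [1] can be improved under order-preserving delays. When the price response and the drift bound are known, a deadband rule withstands pure delay attacks on all consumers at a factor arbitrarily close to 2 in attack-free tracking error. In the linearized market, no rule does better against long delays on a majority of the price response. With superimposed scaling, the cost stays bounded in the delay exactly when the total price response is less than doubled.

### 7.1 Limitations and Future Work

We optimize the worst-case error in the absence of attacks. Inside the deadband, Algorithm 1 converges more slowly than rule (2). After an alarm it remains stable but gives up its constant tracking bound. The upper bounds rely on order preservation and do not cover an adversary who repeatedly sends meters back to older prices. The lower bound for arbitrary rules uses delays that vary over time and across about $\tau/3$ groups. For one constant delay, our lower bound covers LTI rules only. We have not modeled price limits, measurement noise, or network congestion, and we report no simulations.

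Two questions remain open: the exact limit of the cost for $c>a$ and $1<\Gamma<2$, and the leading constants for $\Gamma\ge2$.

## Appendix

**Proof of Proposition 1.** Without attack, $x_{k+1}=b_k$, so (R1) and (R2) hold. Under attack,
$$x_{k+1}=(1-a)x_k-\sum\nolimits_ic_ix_{\sigma_i(k)}+b_k.$$
For a constant baseline $b$, the clearing price $b/\Gamma$ is a solution. It therefore suffices to show that the homogeneous equation is uniformly exponentially stable.

Let $b=0$ and $M=\max_{k-\tau\le j\le k}|x_j|$, and assume by symmetry that $x_k\ge0$. As $c\le a$, all later prices have size at most $M$. Moreover, $x_{j+1}+M\ge(1-a)(x_j+M)$ for $j\ge k$. With $\xi=(1-a)^{2\tau+1}>0$, this gives
$$x_j\ge-(1-\xi)M\qquad(k\le j\le k+2\tau+1).$$
For $k+\tau\le j\le k+2\tau$, all $\sigma_i(j)$ lie in this range, so
$$x_{j+1}\le(1-a)M+c(1-\xi)M\le(1-a\xi)M.$$
The maximum of $|x|$ over a window of $\tau+1$ periods thus shrinks by the factor $1-a\xi$ every $2\tau+1$ periods. ∎

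**Proof of Proposition 2.** Write $\hat x(\zeta)=\sum_kx_k\zeta^k$ for the generating series of a sequence, and put $S=1/(1+\hat C)$. Without attack,
$$\hat e=-\frac{S}{1-\zeta}\cdot(1-\zeta)\hat b.$$
The tracking ratio $K$ is therefore the sum of the absolute values of the coefficients of $S/(1-\zeta)$. If $K$ is finite, $S$ is analytic for $|\zeta|<1$ and satisfies $|S(\zeta)|\le K|1-\zeta|$ there.

Under the attack, $\hat e=Q\hat x-\hat b$ with $Q=a+c\zeta^\tau$. For the unit pulse $\hat b=\zeta$, we obtain
$$\big(Q+S(1-Q)\big)\,\hat x=(1-S)\,\zeta.$$
By (R1), $\hat x$ is analytic for $|\zeta|<1$. Hence $Q+S(1-Q)$ has no zero with $0<|\zeta|<1$: such a zero would force $S=1$, and then $Q+S(1-Q)=1$.

Substitute $\zeta=\exp(-p/\tau)$. Then $Q=a+c\exp(-p)$ vanishes at $p=\ln(c/a)+\mathrm i\pi$. Choose a closed disc about this point that lies in $\mathrm{Re}\,p>0$ and contains no other zero of $Q$. On its boundary, let $m>0$ be the minimum of $|Q|$ and let $R$ be the maximum of $|p|$. Both depend only on $a$ and $c$.

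On that boundary $|1-\zeta|\le R/\tau$, so $|S(1-Q)|\le KR(1+\Gamma)/\tau$. If this bound were less than $m$, Rouché's theorem would give a zero of $Q+S(1-Q)$ in the disc. Therefore $K\ge m\tau/(R(1+\Gamma))$. ∎
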